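# Grouping pursuit and feature selection with fewer observations than informative predictors

Claude

*Autonomous unpublished manuscript*

**Summary**

When regression coefficients are grouped by absolute value over a graph, their signs remain free. At a bounded signal-to-noise ratio, the coefficients then cannot be estimated if the sample size $n$ is of smaller order than the number $p_0$ of informative predictors. We show that the groups and the informative features can still be found, and we determine the price of unknown correlation among predictors. The minimax risk for the vector of absolute values converges to an explicit step function of $\log n/\log p_0$, whose values are given by Chebyshev polynomials. A linear-time algorithm attains this risk over any connected graph, and no method improves on it over the fused graph. For exact selection of one informative module out of $M$, the necessary and sufficient sample size is of order $p_0^{1-1/D}+\sqrt{p_0\log M}+\log M$. Here $D$ is the smallest positive integer for which $\cot^2(\pi/4D)$ exceeds the bound on the condition number of the design.

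Key words: Chebyshev iteration, correlated predictors, minimax risk, network analysis, sample complexity.

## 1 Introduction and background

A genetic study may have a few hundred subjects, while the trait depends on thousands of variants, each with a small effect of unknown direction. No useful predictor can be fitted from such data. One may still ask which parts of a given network carry the effects, and which parts carry effects of the same size. This article determines when these questions can be answered.

Zhu, Shen and Pan [20] formulated simultaneous grouping pursuit and feature selection over an undirected graph. Their model has at most $p_0$ nonzero coefficients, and at most $c_0$ edges join coefficients of different absolute values. They proved that a global minimizer of a nonconvex criterion reconstructs the least squares estimator under the true grouping. They also asked how grouping interacts with selection, what the graph contributes, and how correlated predictors affect both. Reconstructing that estimator requires the sign of every informative coefficient, which is impossible when $n=o(p_0)$ and the signal-to-noise ratio is bounded.

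Grouping by absolute value goes back to [1]. Most later theory concerns equal signed values [16, 10, 18, 4], for which order $c_0\log p$ observations suffice over any connected graph [19]. That reduction is unavailable when signs vary within groups. Guarantees for group-sparse regression allow arbitrary signs, but they proceed by estimating the coefficients and need $n$ of order at least $p_0$ [8, 12]. Selection below the estimation threshold is known in the Gaussian sequence model [2], and when many independent signals share their supports [14]. Neither setting involves unknown correlation among predictors.

The closest work concerns a scalar, the explained variance. With known design covariance, it can be tested and estimated from order $\sqrt p$ observations [9, 3]. With unknown covariance, Verzelen and Gassiat [17] obtained lower bounds by moment matching. Kong and Valiant [11] combined polynomial approximation of the inverse covariance with unbiased moment estimates, obtaining sample sizes $p^{1-1/k}$ and lower bounds of the same form. We use their idea of polynomial approximation. Their sample sizes are powers of the ambient dimension $p$, and their results do not locate the informative predictors.

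There are three findings. First, the absolute values of the coefficients can be estimated to any fixed accuracy from a number of observations that is sublinear in $p_0$ and logarithmic in $p$. Second, the best accuracy at each polynomial sample size is identified exactly, including its constant. Third, when one module is informative, the sample complexity of exact selection is identified up to a constant factor for every bound on the condition number. Its exponent jumps at $5.83, 13.93, 25.27,\ldots$. The lower bounds apply to all procedures, whatever their computational cost.

Section 2 describes the method and Section 3 its computation. Section 4 states the theory, which Section 5 illustrates. Section 6 discusses limitations, and the proofs are in Section 7.

## 2 Proposed method

We observe $n$ independent copies of $(x,Y)$, where

$$Y=x^T\beta+\varepsilon,\qquad x\sim N(0,\Sigma),\quad \varepsilon\sim N(0,\sigma^2),\quad I\preceq\Sigma\preceq\kappa I, \tag{1}$$

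and $\varepsilon$ is independent of $x$. The constants $\sigma>0$ and $\kappa>1$ are fixed. Apart from these eigenvalue bounds, $\Sigma$ is unknown.

Given a connected graph on $\{1,\ldots,p\}$ with edge set $\mathcal E$, where $p\ge2$ and $1\le c_0\le p_0\le p$, we use the constraints of [20]:

$$\mathcal B=\Big\{\beta:\ \|\beta\|\le1,\ \ \sum_j\mathbb I(\beta_j\ne0)\le p_0,\ \sum_{(j,j')\in\mathcal E}\mathbb I(|\beta_j|\ne|\beta_{j'}|)\le c_0\Big\}.$$

The informative features and the groups are the support and the level sets of $\mu=(|\beta_1|,\ldots,|\beta_p|)^T$. Define the minimax risk

$$\mathcal R=\inf_{\hat\mu}\ \sup_{\beta\in\mathcal B,\ I\preceq\Sigma\preceq\kappa I}\mathbb E\|\hat\mu-\mu\|^2 .$$

The zero estimator gives $\mathcal R\le1$.

One cannot begin by estimating $\beta$. Let $\Sigma=I$ and $\beta_j=\pm p_0^{-1/2}$ on a known support of size $p_0$. Changing one sign has Kullback–Leibler divergence $2n/(\sigma^2p_0)$. Pinsker's inequality, applied to each coordinate, shows that every estimator satisfies

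$$\max_{\text{signs}}\mathbb E\|\hat\beta-\beta\|^2\ge1-\sqrt{n/(\sigma^2p_0)}. \tag{2}$$

Our method follows a population-level iteration whose iterates are never estimated accurately. Let $T_t$ be the Chebyshev polynomial of degree $t$, and put

$$a=\frac{\kappa+1}{\kappa-1},\quad h=\frac2{\kappa+1},\quad \rho_t=\frac1{T_t(a)},\quad \omega_1=1,\quad \omega_t=\frac{2aT_{t-1}(a)}{T_t(a)}\in[1,2]\ \ (t\ge2).$$

Write $P_W$ for the projection onto the coordinates in $W$. Given working sets $W_1\subseteq W_2\subseteq\cdots$, start from $v_{-1}=v_0=0$ and set

$$z_t=\omega_t\{v_{t-1}+h\Sigma(\beta-v_{t-1})\}+(1-\omega_t)v_{t-2},\qquad v_t=P_{W_t}z_t. \tag{3}$$

Without projections this is the Chebyshev iteration [6]. In that case, with $H=I-h\Sigma$, we have $\beta-v_t=\rho_tT_t(aH)\beta$, so $\|\beta-v_t\|\le\rho_t$.

A *run* of length $t$ executes (3) with $\Sigma(\beta-v)$ replaced by $\boldsymbol X^T(\boldsymbol Y-\boldsymbol Xv)/n'$, using a fresh batch $(\boldsymbol X,\boldsymbol Y)$ of $n'$ observations at each step. Its output $\hat z_t$ has mean $z_t$, although its error can be far larger than $\|z_t\|$. For two independent runs, $\sum_{j\in I}\hat z_{tj}\hat z'_{tj}$ is unbiased for $\|P_Iz_t\|^2$. The graph supplies a small family of sets $I$ on which these sums are accurate.

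## 3 Computation

The algorithm takes $(p_0,c_0,\kappa)$, a depth $k\ge1$, and an integer $\Lambda\ge2$.

**Algorithm 1:**

**Step 1.** (Ordering) Number the nodes in depth-first order. Let $\ell$ be the smallest power of two that is at least $p_0/c_0$. Append fewer than $\ell$ independent $N(0,1)$ predictors so that the list splits into consecutive *cells* of length $\ell$. A *dyadic interval* is a cell or a set obtained from one by repeated halving.

Put $q_t=4c_0\Lambda^{k+1-t}$ and $W_0=\emptyset$. Let $B$ be the smallest odd integer above $8\log(6kp^2)$. Divide the sample into $Bk(k+1)$ batches of equal size $n'$.

**Step 2.** (Selection) For $t=1,\ldots,k$, make $B$ pairs of runs of length $t$ on unused batches. Give each dyadic interval the score

$$\psi_t(I)=\Big(\operatorname{median}\sum_{j\in I}\hat z_{tj}\hat z'_{tj}\Big)_+^{1/2},$$

where the median is over the pairs. Form $W_t$ by joining to $W_{t-1}$ the $q_t$ cells with the highest scores.

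**Step 3.** (Grouping) Start with the cells of $W_k$. Halve the $q_k$ current intervals with the highest scores $\psi_k$, declare the others final, and repeat with the halves. Singletons are final. In Steps 2 and 3, take all candidates if there are fewer than required.

**Step 4.** (Output) Set $\hat\mu_j=\psi_k(I)/\sqrt{|I|}$ on each final interval $I$, and $\hat\mu_j=0$ outside $W_k$. Discard the appended coordinates and project onto the unit ball.

Each batch enters two matrix–vector products, so the cost is $O(np+|\mathcal E|)$ arithmetic operations. The budgets $q_t$ decrease with $t$. As a result, what is discarded at one step has little mass on the cells admitted later. This preserves the exact Chebyshev constant under truncation.

## 4 Theory

### 4.1 The minimax risk

Define the critical sample sizes

$$n_k=p_0\,(c_0/p_0)^{1/(2k)},\qquad k=1,2,\ldots.$$

**Theorem 1** *(Upper bound) For $k\ge1$ and $\epsilon>0$, there are $\Lambda$ and $C$, depending only on $(k,\epsilon,\kappa,\sigma)$, with the following property. If $n\ge Cn_k\log p$, then for every connected graph, every $\beta\in\mathcal B$ and every $\Sigma$ in (1), Algorithm 1 satisfies*

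$$\mathbb P\big(\|\hat\mu-\mu\|\le\rho_k+\epsilon\big)\ge1-1/p.$$

The *fused graph* has edges $(j,j+1)$, $1\le j<p$.

**Theorem 2** *(Lower bound) For $k\ge0$ and $0<\epsilon<1$, there are $c,C>0$, depending only on $(k,\epsilon,\kappa,\sigma)$, with the following property. Over the fused graph, if $p_0\ge C$, $k+2\le c_0\le p_0^{1-\epsilon}$ and $n\le cn_{k+1}$, then*

$$\mathcal R\ge(1-\epsilon)\rho_k^2.$$

**Corollary 1** *(Exact risk) Let $p_0\to\infty$ with $n=p_0^{\gamma+o(1)}$, $c_0=p_0^{\nu+o(1)}$ and $\log p=p_0^{o(1)}$, where $0<\gamma<1$ and $0\le\nu<1$. Suppose that the integer $k\ge0$ satisfies $c_0\ge k+2$ and*

$$k<\frac{1-\nu}{2(1-\gamma)}<k+1.$$

*Then, over the fused graph,*

$$\mathcal R\longrightarrow T_k\Big(\frac{\kappa+1}{\kappa-1}\Big)^{-2}. \tag{4}$$

*Over any sequence of connected graphs, $\limsup\mathcal R$ is at most this value.*

The graph and the correlation have separate roles in (4). The sample size and the number of boundary edges fix how many iterations the data can support. The condition number fixes the gain per iteration, since $\rho_k\le2\{(\sqrt\kappa-1)/(\sqrt\kappa+1)\}^k$. Throughout this range, the minimax risk for $\beta$ over the fused graph tends to one by (2).

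The steps arise because both the signs and $\Sigma$ are unknown. With known signs, order $c_0\log p$ observations suffice [19]. With known $\Sigma$, take $k=1$ and $\hat z_1=\Sigma^{-1}\boldsymbol X^T\boldsymbol Y/n'$. Then $z_1=\beta$, and the proof of Theorem 1 gives error $\epsilon$ from order $\sqrt{c_0p_0}\log p$ observations.

**Corollary 2** *(Selection and grouping) Suppose that the distinct values among $0,\mu_1,\ldots,\mu_p$ are at least $\theta/\sqrt{p_0}$ apart. Select $j$ if $\hat\mu_j\ge\theta/(2\sqrt{p_0})$, and group $j$ with $j'$ if $|\hat\mu_j-\hat\mu_{j'}|<\theta/(2\sqrt{p_0})$. On the event of Theorem 1, all decisions are correct outside a set of at most $16(\rho_k+\epsilon)^2p_0/\theta^2$ nodes. If the true groups are unions of known modules, each larger than this number, then first averaging $\hat\mu$ within modules makes every decision correct.*

### 4.2 Exact selection

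Now let the graph have $M\ge2$ connected components, or modules, each with $p_0$ nodes. Suppose that $|\beta_j|=p_0^{-1/2}$ on one module and $\beta_j=0$ elsewhere. No edge is erroneous, so this case isolates the effect of correlation. Let $n^*$ be the smallest sample size at which some procedure finds the support with probability at least $3/4$, for every such $\beta$ and every $\Sigma$ in (1).

**Theorem 3** *(Sample complexity) Let $D$ be the smallest positive integer with $\kappa<\cot^2(\pi/4D)$, that is,*

$$D=\Big\lfloor\frac{\pi}{4\arctan\kappa^{-1/2}}\Big\rfloor+1\ \ge2 .$$

*For all $M\ge2$ and all sufficiently large $p_0$,*

$$n^*\asymp p_0^{1-1/D}+\sqrt{p_0\log M}+\log M, \tag{5}$$

*with constants depending only on $(\kappa,\sigma)$. The upper bound is attained in $O(np)$ operations.*

Thus exact selection needs polynomially fewer observations than there are selected features, for every fixed $\kappa$ and with $\log M$ as large as $p_0^{1-2/D}$. The theorem includes the values of $\kappa$ at which the exponent jumps.

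Two lemmas underlie these results. The first says that a change in covariance far from the response is invisible when signs are unknown. Index $0$ represents the response, and $d$ represents distance from it.

**Lemma 1** *(Unknown signs) Let $m\ge1$, let $|\mathcal A|\le C_0m$, and let $d$ map $\{0\}\cup\mathcal A$ to the nonnegative integers with $d(0)=0$. Let $\Omega^0,\Omega^1$ be covariance matrices on $\{0\}\cup\mathcal A$, and put $\Delta=\Omega^1-\Omega^0$. Assume the following.*

*(a) Both matrices have eigenvalues in $[1/C_0,C_0]$.*

*(b) In both matrices, $|\Omega_{0i}|\le C_0/\sqrt m$ and $|\Omega_{ij}|\le C_0/m$ for distinct $i,j\in\mathcal A$. For all indices, $\Omega_{ij}=0$ when $|d(i)-d(j)|>1$.*

*(c) $\Delta_{00}=0$ and $|\Delta_{ii}|\le C_0/m$. There are a set $\mathcal C\subseteq\mathcal A$ and an integer $L$ such that, whenever $i\ne j$ and $\Delta_{ij}\ne0$, the pair $\{i,j\}$ meets $\mathcal C$ and $d(i)+d(j)+1\ge L$.*

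*Draw $s$ uniformly from $\{\pm1\}^{\mathcal A}$ and put $U_s=\operatorname{diag}(1,s)$. Let $\mathbb P_t$, $t=0,1$, be the marginal law of $n$ conditionally independent $N(0,U_s\Omega^tU_s)$ vectors. Then, with $\delta=n/m$, for every integer $R\ge1$,*

$$\operatorname{TV}(\mathbb P_0,\mathbb P_1)^2\le C\big(|\mathcal C|\delta^L+\delta+n\delta^R\big),$$

*where $C$ depends only on $(C_0,R)$.*

The second lemma gives the thresholds in Theorem 3. A *reflection* is a symmetric matrix $J$ with $J^2=I$. A *word* is a product of copies of $\Sigma$ and $J$. It is odd or even according to its number of factors $J$, and its *degree* is its number of factors $\Sigma$.

**Lemma 2** *(Critical condition number) Let $I\preceq\Sigma\preceq\kappa I$, let $J$ be a reflection, and let $J\beta=\beta$, $\|\beta\|=1$ and $b=\Sigma\beta$. If $D\ge2$ and $b^Twb=0$ for every odd word $w$ of degree at most $D-2$, then $\kappa\ge\cot^2(\pi/4D)$.*

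## 5 Numerical examples

The table evaluates (4) for $\nu=0$, together with the exponent $1-1/D$ in (5). The entries are values of the formulas, not simulation results.

| $\kappa$ | $\gamma<\frac12$ | $\frac12<\gamma<\frac34$ | $\frac34<\gamma<\frac56$ | $\frac56<\gamma<\frac78$ | $1-1/D$ |
|---|---|---|---|---|---|
| 4 | 1 | .360 | .048 | .005 | 1/2 |
| 9 | 1 | .640 | .221 | .061 | 2/3 |
| 25 | 1 | .852 | .551 | .297 | 3/4 |

For instance, increasing $n$ from $p_0^{0.51}$ to $p_0^{0.74}$ leaves the limiting risk unchanged. At $\kappa=4$, a further increase to $p_0^{0.76}$ divides it by more than seven.

## 6 Discussion

Grouping by absolute value makes selection possible well before estimation is, and unknown correlation determines how much earlier. Several limitations remain. The design is Gaussian, and the algorithm uses $\kappa$, $p_0$ and $c_0$. The constants grow quickly with $k$, and no claim is made about small samples. Theorems 1 and 2 locate each jump up to a factor $\log p$. Theorem 2 identifies the worst case over graphs, and better connected graphs may allow smaller risk. Finally, the exact selection exponent is proved for one informative module. For several modules, Corollary 2 gives only a sufficient condition.

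## 7 Appendix

Tensors carry the Frobenius norm and inner product. The value of $C$ may change between lines.

**Proof of Lemma 1:** Cumulant bounds for polynomial estimators appear in [15], and iterated Poincaré inequalities in [5]. Here the two ideas are combined to control all tests.

We may assume that $\delta$ is below a small constant. Put $\Omega^t=\Omega^0+t\Delta$, which satisfies (a) and (b), and define $\mathbb P_t$ accordingly. It suffices to bound $\partial_t\int f\,d\mathbb P_t$ for $|f|\le1$ at each $t_0\in[0,1]$.

Let $\phi_s$ be the centered Gaussian density with covariance $\Gamma_s=I_n\otimes U_s\Omega^{t_0}U_s$. Define

$$a_r(f;s)=(-1)^r\int f\,\nabla^r\phi_s,\qquad \bar a_r=\mathbb E_s\,a_r(f;s).$$

For smooth $f$, $a_r(f;s)$ is the mean of $\nabla^rf$ under $\phi_s$. Bessel's inequality for Hermite polynomials gives

$$\|a_r(f;s)\|\le C_0^{r/2}\sqrt{r!}. \tag{6}$$

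Let $K_t(\xi)$ be the cumulant generating function of $\mathbb P_t$. Define the polynomial

$$\pi(z)=\sum_{r\le2R}\frac1{r!}\Big\langle\bar a_r,\ \nabla_\xi^r\,e^{\langle\xi,z\rangle-K_{t_0}(\xi)}\big|_{\xi=0}\Big\rangle,$$

and put $g=f-\pi$. Under $\mathbb P_{t_0}$, the mean of $\nabla_z^qe^{\langle\xi,z\rangle-K_{t_0}(\xi)}$ is $\xi^{\otimes q}$. Hence

$$\mathbb E_s\,a_r(g;s)=0\quad(r\le2R),\qquad a_r(g;s)=a_r(f;s)\quad(r>2R). \tag{7}$$

We treat $g$ and $\pi$ separately.

*The remainder $g$.* Let $s^i$ be $s$ with sign $i$ reversed, and let $E_i=\Gamma_{s^i}-\Gamma_s$. By (b),

$$\|E_i\|^2\le C\delta,\qquad \langle E_i,E_j\rangle=8n(\Omega^{t_0}_{ij})^2\le C\delta/m\quad(i\ne j).$$

For $q\ge1$, the Gram matrix of the tensors $E_i^{\otimes q}$ therefore has row sums at most $(C\delta)^q$. Consequently, for any tensor $A$, with brackets denoting contraction,

$$\sum_i\|A[E_i^{\otimes q}]\|^2\le(C\delta)^q\|A\|^2. \tag{8}$$

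The heat equation gives

$$a_r(g;s^i)-a_r(g;s)=\sum_{q\ge1}\frac{a_{r+2q}(g;s)[E_i^{\otimes q}]}{2^qq!}.$$

For $\pi$ this sum is finite. For $f$, the corresponding series of derivatives of $\phi_s$ converges in $L^1$ by (6) when $\delta$ is small, and its Fourier transform identifies the limit.

Put $A_r^2=\mathbb E_s\|a_r(g;s)\|^2$. The Poincaré inequality on the cube states that $\mathbb E\|F-\mathbb EF\|^2\le\frac14\sum_i\mathbb E\|F(s^i)-F(s)\|^2$. Together with (7), (8) and Minkowski's inequality, it yields

$$A_r\le\sum_{q\ge1}\frac{(C\delta)^{q/2}}{q!}A_{r+2q},\qquad r\le2R.$$

Let $r$ be even. By (6), (7) and $\sqrt{(r+2q)!}\le2^{r/2}4^q\sqrt{r!}\,q!$, the terms with $r+2q>2R$ sum to at most $C\delta^{(2R+2-r)/4}$. Downward induction on $r$ gives $A_r\le C\delta^{(2R+2-r)/4}$, so $A_2\le C\delta^{R/2}$. Since $\|\Delta\|\le C$, at $t=t_0$ we have

$$\Big|\partial_t\int g\,d\mathbb P_t\Big|=\frac12\big|\mathbb E_s\langle I_n\otimes U_s\Delta U_s,\ a_2(g;s)\rangle\big|\le C\sqrt{n\delta^R}. \tag{9}$$

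*The polynomial $\pi$.* At $t=t_0$,

$$\partial_t\int\pi\,d\mathbb P_t=\sum_{r\le2R}\frac1{r!}\langle\bar a_r,\ \partial_t\nabla^rK_t(0)\rangle. \tag{10}$$

Write $\xi=(\xi_i)$, with $\xi_i\in\mathbb R^n$ corresponding to variable $i$, and put $s_0=1$. Then

$$K_t(\xi)=\frac12\sum_i\Omega^t_{ii}\|\xi_i\|^2+\log\mathbb E_s\exp\Big(\sum_{i<j}s_is_j\Omega^t_{ij}\langle\xi_i,\xi_j\rangle\Big).$$

The first term contributes a tensor of squared norm $n\sum_i\Delta_{ii}^2\le C\delta$. The second has only even degrees, and its part of degree $2e$ is

$$\frac1{e!}\sum\operatorname{cum}(s_{i_1}s_{j_1},\ldots,s_{i_e}s_{j_e})\prod_{l=1}^e\Omega^t_{i_lj_l}\langle\xi_{i_l},\xi_{j_l}\rangle,$$

summed over sequences of $e$ pairs. Only $e\le R$ is needed.

View each sequence as a multigraph with $u$ vertices in $\mathcal A$ and $e_0$ edges at vertex $0$. Its cumulant is bounded by $C$. By sign symmetry, the cumulant vanishes unless all degrees are even. By independence, it vanishes unless the subgraph on the $u$ vertices in $\mathcal A$ is connected.

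The symmetric tensor representing $\prod_l\langle\xi_{i_l},\xi_{j_l}\rangle$ has squared norm at most $n^e$. Sequences with different vertex sets give orthogonal tensors, and at most $C$ sequences share a vertex set. Moreover,

$$\Big|\partial_t\prod_l\Omega^t_{i_lj_l}\Big|\le Cm^{-e+e_0/2}.$$

This derivative is zero unless every edge changes $d$ by at most one and some edge has $\Delta_{ij}\ne0$. In particular, a vertex must lie in $\mathcal C$. The sequences with given $(e,e_0,u)$ thus contribute at most

$$C\,n^e\,|\mathcal C|\,m^{u-1-2e+e_0} \tag{11}$$

to the squared norm. There are two cases.

If $e_0=0$, all degrees are at least two, so $u\le e$. Then (11) is at most $C\delta^e\le C\delta$.

If $e_0>0$, connectedness gives $u-1\le e-e_0$, so (11) is at most $C|\mathcal C|\delta^e$. The multigraph has an Euler circuit through vertex $0$ and through an edge with $\Delta_{ij}\ne0$. Hence $e\ge d(i)+d(j)+1\ge L$.

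By (6), the square of (10) is at most $C(|\mathcal C|\delta^L+\delta)$. Combining this with (9) and integrating over $t_0$ proves the lemma. ∎

**Proof of Lemma 2:** For $1\le j<D$, let $F_j$ be the span of the vectors $wb$, over even words $w$ of degree at most $j-1$. Let $F_0=\{0\}$, and let $F_D$ be the whole space. Write $\Pi_j$ for the projection onto $F_j$, and put $m_j=\|\Pi_j\beta\|^2$.

The hypothesis gives $F_j\perp JF_{D-j}$. Since $J\beta=\beta$, the projection of $\beta$ onto $JF_{D-j}$ has squared norm $m_{D-j}$. Therefore

$$m_j+m_{D-j}\le1. \tag{12}$$

Put $y_j=(\Pi_j-\Pi_{j-1})\beta$ for $1\le j\le D$. These vectors are orthogonal and sum to $\beta$. Since $\Sigma F_j\subseteq F_{j+1}$, we have $y_i^T\Sigma y_j=0$ for $|i-j|\ge2$. Since $b\in F_1$, we have $y_j^T\Sigma\beta=0$ for $j\ge2$.

Set $\alpha_0=y_1^Tb$, $\alpha_j=-y_j^T\Sigma y_{j+1}$ for $1\le j<D$, and $\alpha_D=0$. The preceding relations give $y_j^T\Sigma y_j=\alpha_{j-1}+\alpha_j$. Thus, for $y=\sum_ju_jy_j$,

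$$y^T\Sigma y=\alpha_0u_1^2+\sum_{j=1}^{D-1}\alpha_j(u_{j+1}-u_j)^2. \tag{13}$$

Let $\varphi=\pi/(2D)$. Define $y$ and $y'$ by the coefficients

$$u_j=\sin\{(j-\tfrac12)\varphi\},\qquad u'_j=(-1)^j\cos\{(j-\tfrac12)\varphi\}.$$

Their successive differences have absolute values $2\cos(j\varphi)\sin(\varphi/2)$ and $2\cos(j\varphi)\cos(\varphi/2)$. By (13),

$$y^T\Sigma y=\tan^2(\varphi/2)\ y'^T\Sigma y'.$$

Next put $g_j=\cos\{(2j-1)\varphi\}$. The weights $g_j-g_{j+1}=2\sin\varphi\,\sin(j\pi/D)$ are nonnegative and symmetric under $j\mapsto D-j$. Summation by parts and (12) give

$$\|y'\|^2-\|y\|^2=\sum_{j=1}^D(m_j-m_{j-1})g_j=g_D+\sum_{j=1}^{D-1}m_j(g_j-g_{j+1})\le\frac{g_1+g_D}2=0.$$

Also $\|y\|^2+\|y'\|^2=1$, so $y\ne0$. Finally,

$$\|y\|^2\le y^T\Sigma y\le\kappa\tan^2(\varphi/2)\|y'\|^2\le\kappa\tan^2(\varphi/2)\|y\|^2.$$

This gives $\kappa\ge\cot^2(\pi/4D)$. ∎

**Proof of Theorem 1:** A depth-first walk crosses each tree edge twice. As observed in [13], $\mu$ therefore changes at most $2c_0$ times along the ordering. After padding it changes at most $3c_0$ times. A cell meeting the support either lies inside it or contains a change. Hence at most $p_0/\ell+3c_0\le q_{k+1}$ cells meet the support.

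For any working sets, (3) gives $\|z_t\|\le2\|v_{t-1}\|+\|v_{t-2}\|+4$. Thus $\|z_t\|\le C$ for $t\le k$. In this proof $C$ does not depend on $\Lambda$.

*Accuracy of the scores.* For fixed $v$, the Gaussian fourth moment formula gives

$$\operatorname{Cov}\{\boldsymbol X^T(\boldsymbol Y-\boldsymbol Xv)/n'\}\preceq\frac{2\kappa}{n'}\big(\kappa\|\beta-v\|^2+\sigma^2\big)I.$$

Condition on the stages preceding a run. Let $\tau_r$ be the operator norm of the covariance of its $r$th iterate $\hat z_r$, with $\tau_{-1}=\tau_0=0$. Every working set has at most $2q_1\ell\le16\Lambda^kp_0$ coordinates. Since $H$ is a contraction,

$$\sqrt{\tau_r}\le2\sqrt{\tau_{r-1}}+\sqrt{\tau_{r-2}}+C\sqrt{(1+\Lambda^kp_0\tau_{r-1})/n'}.$$

By induction, for $r\le k$,

$$\tau_r\le\tau:=\frac C{n'}\Big(1+\frac{\Lambda^kp_0}{n'}\Big)^{k-1}.$$

The sum $\sum_{j\in I}\hat z_{tj}\hat z'_{tj}$ has mean $\|P_Iz_t\|^2$ and variance at most $2\tau\|P_Iz_t\|^2+\tau^2|I|$. By Chebyshev's and Hoeffding's inequalities, its median over $B$ pairs has error at most $2\sqrt{2\tau}\|P_Iz_t\|+2\tau\sqrt{|I|}$, except with probability $e^{-B/8}$.

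For nonnegative numbers, $|x-y^2|\le\alpha y+\alpha'$ implies $|\sqrt x-y|\le\alpha+\sqrt{\alpha'}$. There are fewer than $6p$ dyadic intervals. Hence, with probability at least $1-1/p$,

$$\big|\psi_t(I)-\|P_Iz_t\|\big|\le5\sqrt\tau\,|I|^{1/4}\le\zeta:=5\sqrt\tau\,\ell^{1/4}\quad\text{for all }t,I. \tag{14}$$

Put $\eta=\sqrt{q_1}\,\zeta$. If $n'\ge C_1n_k$ with $C_1\ge1$, then $\tau\le C_\Lambda/(C_1\sqrt{c_0p_0})$. Since $\ell<2p_0/c_0$, it follows that

$$\eta^2\le C_\Lambda/C_1, \tag{15}$$

where $C_\Lambda$ may depend on $\Lambda$. The rest of the proof is deterministic on the event (14).

*Effect of truncation.* Among the $q_t$ highest-scoring cells, one has $\|P_Iz_t\|\le\|z_t\|/\sqrt{q_t}$. Every cell outside $W_t$ therefore satisfies

$$\|P_Iz_t\|\le C/\sqrt{q_t}+2\zeta. \tag{16}$$

Let $W$ be the union of $W_k$ and the cells meeting the support. Then $W\setminus W_t$ has at most $q_{t+1}+\cdots+q_{k+1}\le2q_t/\Lambda$ cells, so

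$$\|P_{W\setminus W_t}z_t\|\le C(\Lambda^{-1/2}+\eta).$$

Let $v_t^*$ follow (3) with every working set equal to $W$. Since $W$ contains the support, this is the untruncated iteration for $\Sigma_{WW}$, whose eigenvalues lie in $[1,\kappa]$. Thus $\|v_k^*-\beta\|\le\rho_k$. Subtracting the two recursions gives

$$\|v_t-v_t^*\|\le2\|v_{t-1}-v_{t-1}^*\|+\|v_{t-2}-v_{t-2}^*\|+\|P_{W\setminus W_t}z_t\|.$$

Consequently,

$$\|v_k-\beta\|\le\rho_k+C(\Lambda^{-1/2}+\eta). \tag{17}$$

*Passage to absolute values.* Let $\bar\mu$ equal $\|P_Iv_k\|/\sqrt{|I|}$ on each final interval, and zero outside $W_k$. There are at most $2q_1$ final cells and at most $2q_k$ final intervals of each smaller length. By (14), before the projection in Step 4,

$$\|\hat\mu-\bar\mu\|^2\le\zeta^2\Big(2q_1+2q_k\sum_{r\ge1}2^{-r/2}\Big)\le7\eta^2.$$

If $\mu$ is constant on a final interval $I$, then

$$\|P_I(\bar\mu-\mu)\|=\big|\|P_Iv_k\|-\|P_I\beta\|\big|\le\|P_I(v_k-\beta)\|.$$

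There are at most $3c_0$ other final intervals. Each was left unsplit despite having length above one, so the argument for (16) gives $\|P_Iv_k\|\le C/\sqrt{q_k}+2\zeta$. On these intervals,

$$\|P_I(\bar\mu-\mu)\|\le\|P_I(v_k-\beta)\|+2\|P_Iv_k\|.$$

Outside $W_k$, the vectors $\bar\mu-\mu$ and $v_k-\beta$ have equal norms. Summing squares and using (17), we obtain

$$\|\hat\mu-\mu\|\le\rho_k+C(\Lambda^{-1/2}+\eta).$$

The projection in Step 4 cannot increase this error. Choose $\Lambda$ large, and then choose $C_1$ large in (15). Since $B\le C\log p$, the theorem follows. ∎

**Proof of Theorem 2:** We first recall the worst case for the conjugate gradient method [7]. We claim that there are a symmetric tridiagonal matrix $S$ of order $k+1$ and a unit vector $f$ with

$$I\preceq S\preceq\kappa I,\qquad Sf\in\operatorname{span}(e_1),\qquad |f_{k+1}|\ge\rho_k. \tag{18}$$

For $k=0$, take $S=f=1$. Otherwise let $1=\lambda_0<\cdots<\lambda_k=\kappa$ be the points where $T_k\{(\kappa+1-2\lambda)/(\kappa-1)\}$ equals $(-1)^i$, and let $l_i$ be their Lagrange polynomials. The sign of $l_i(0)$ is $(-1)^i$, so $\sum_i|l_i(0)|=1/\rho_k$.

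Take $S=\operatorname{diag}(\lambda_i)$, and let $f$ have squared entries $\rho_k|l_i(0)|$. Every polynomial $r$ of degree at most $k$ with $r(0)=1$ satisfies

$$\rho_k\le\sum_i\rho_k|l_i(0)|\,|r(\lambda_i)|\le\|r(S)f\|.$$

Thus $f$ is at distance at least $\rho_k$ from the span of $Sf,\ldots,S^kf$. Changing to the Gram–Schmidt basis of $Sf,\ldots,S^{k+1}f$ proves (18).

Now put

$$M=\lceil2/\epsilon\rceil,\quad Q=\Big\lfloor\frac{c_0-k}2\Big\rfloor,\quad g=\Big\lfloor\frac{p_0}{(k+M)Q}\Big\rfloor,\quad m=Qg.$$

Then $m\asymp p_0$ and $g\asymp p_0/c_0$. Along the fused graph, place $k$ consecutive blocks of length $m$. Follow them by $QM$ slots of length $g$, arranged in $Q$ families of $M$.

A choice $\chi\in\{1,\ldots,M\}^Q$ picks one slot from each family. Call their union block $k+1$. Let the columns of $V_\chi$ be the normalized indicators of the $k+1$ blocks, and define

$$\Sigma_\chi=I+V_\chi(S-I)V_\chi^T,\qquad \beta_\chi=V_\chi f.$$

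The vector $\beta_\chi$ has at most $p_0$ nonzero entries and at most $k+2Q\le c_0$ boundary edges. So it lies in $\mathcal B$, and $\Sigma_\chi$ satisfies (1). Reversing the sign of a predictor together with its coefficient preserves both facts and leaves $\mu$ unchanged. Let $\mathbb P_\chi$ be the mixture over uniform reversals.

Suppose that $\chi$ and $\chi'$ differ in one family. Apply Lemma 1 with $\mathcal A$ the union of the blocks and slots, ignoring the other predictors, which are independent noise. Take $d=j$ on block $j\le k$ and $d=k+1$ on all slots. Let $\mathcal C$ be the two exchanged slots. By (18), conditions (a)–(c) hold with $L=2k+2$.

For $n\le cn_{k+1}$ we have

$$\delta\le Cc\,(c_0/p_0)^{1/(2k+2)}\le Cc\,p_0^{-\epsilon/(2k+2)}.$$

With $R=\lceil(2k+2)/\epsilon\rceil$ and $c\le1$, each term in Lemma 1 is at most $Cc$. Thus $\operatorname{TV}(\mathbb P_\chi,\mathbb P_{\chi'})\le\epsilon/4$ for small $c$.

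Fix the choices in all families but one. On that family, $\mu$ is one of $M$ orthogonal vectors $w_1,\ldots,w_M$ of squared norm $w^2=f_{k+1}^2/Q$. Projecting an estimator $\hat w$ onto their convex hull does not increase its loss, and bounds the loss by $2w^2$. Hence

$$\frac1M\sum_i\mathbb E_i\|\hat w-w_i\|^2\ge\mathbb E_1\frac1M\sum_i\|\hat w-w_i\|^2-\frac\epsilon2w^2\ge\Big(1-\frac1M-\frac\epsilon2\Big)w^2.$$

Averaging over the other choices and summing over the $Q$ families gives $\mathcal R\ge(1-\epsilon)\rho_k^2$. ∎

**Proof of Theorem 3:**

*Upper bound.* We first construct a comparison between two modules. Let $\mathcal W$ be the finite set of odd words of degree at most $D-2$ with no adjacent factors $J$. Let $\mathcal K$ consist of the vectors $(b^Twb)_{w\in\mathcal W}$, where $b=\Sigma\beta$, over all finite dimensions and all $(\Sigma,J,\beta)$ with $I\preceq\Sigma\preceq\kappa I$, $J$ a reflection, $J\beta=\beta$ and $\|\beta\|=1$.

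Direct sums show that $\mathcal K$ is convex. Compressing $\Sigma$ and $J$ to the span of the vectors $w\beta$, over words of degree at most $D$, preserves these moments and constraints. That span has bounded dimension, so $\mathcal K$ is compact. By Lemma 2, $0\notin\mathcal K$. Its point $q$ nearest to the origin depends only on $\kappa$ and satisfies

$$\sum_{w\in\mathcal W}q_w\,b^Twb\ge\|q\|^2>0 \tag{19}$$

for all such triples.

For modules $A$ and $A'$, retain only their predictors, and let $J$ equal $I$ on $A$ and $-I$ on $A'$. If $A$ is the support, then (19) holds. Estimate each term by replacing its factors $b$ and $\Sigma$ with $\boldsymbol X^T\boldsymbol Y/n'$ and $\boldsymbol X^T\boldsymbol X/n'$, using a different batch for each factor. This needs $D$ batches and is unbiased.

Multiply the factors from right to left, and let $\tau_j$ bound the operator norm of the covariance after $j$ estimated factors. The Gaussian fourth moment formula gives

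$$\tau_1\le C/n',\qquad \tau_{j+1}\le\kappa^2\tau_j+C(1+p_0\tau_j)/n',$$

including for the final inner product. The variance is therefore at most $C(1+p_0/n')^{D-1}/n'$. This is at most $C/C_1$ when $n'\ge C_1p_0^{1-1/D}$.

Say that $A$ beats $A'$ if the estimate of (19) is positive. Exchanging the modules reverses its sign, because every word is odd. For large $C_1$, the true module wins any given comparison with probability at least $1-1/(20\kappa^2)$.

It remains to reduce the candidates to $2\kappa^2$, using two further batches. Put $v=\operatorname{Var}(Y)\in[1,\kappa+\sigma^2]$. Gaussian conditioning gives

$$\hat c:=\frac{\boldsymbol X^T\boldsymbol Y}{\|\boldsymbol Y\|^2}=\frac bv+\frac\xi{\|\boldsymbol Y\|},$$

where $\xi\sim N(0,\Sigma-bb^T/v)$ is independent of $\boldsymbol Y$. Score module $A$ by $\langle P_A\hat c,P_A\hat c'\rangle$, with $\hat c'$ from the second batch. By Gaussian tail bounds and Bernstein's inequality, with probability at least $0.9$ every score differs from $\|P_Ab\|^2/v^2$ by at most

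$$C\Big(\sqrt{\frac{\log M}{n'}}+\frac{\sqrt{p_0\log M}+\log M}{n'}\Big).$$

This is below $1/(4v^2)$ when $n'$ is a large multiple of the right side of (5).

The true module has $\|P_Ab\|\ge\beta^Tb\ge1$. Any module scoring at least as high has $\|P_{A'}b\|^2\ge1/2$, and there are at most $2\kappa^2$ of these because $\|b\|\le\kappa$. Keep the $\lfloor2\kappa^2\rfloor$ highest-scoring modules, and output the one that beats all the others. This succeeds with probability at least $0.8$, in $O(np)$ operations.

*Lower bound of order $p_0^{1-1/D}$.* Put $N=D-1$ and $k=\lfloor N/2\rfloor$. Let $S$ be the Laplacian of the path on $N$ nodes, plus $2e_1e_1^T$. Then $S\mathbf 1=2e_1$. Its eigenvectors have entries $\sin\{(j-\frac12)\vartheta_i\}$, with $\vartheta_i=(2i-1)\pi/(2N)$ for $1\le i\le N$, and its eigenvalues are $4\sin^2(\vartheta_i/2)$. Its condition number is $\cot^2(\pi/4N)$, which is at most $\kappa$ by the definition of $D$.

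Consider the orthonormal basis

$$e_j^\pm=(e_j\pm e_{N+1-j})/\sqrt2\quad(j\le k),$$

together with $e_{k+1}^+=e_{k+1}$ if $N$ is odd. Give $e_j^\pm$ depth $j$. In this basis, $S$ links only depths that differ by at most one.

Exchanging $e_j^+$ with $e_j^-$ for all $j\le k$ fixes the left half of the path and negates the right half. If $N=2k$, this changes only entries of $S$ between two vectors of depth $k$. If $N=2k+1$, it changes no entry between vectors of depth at most $k$. For $N\ge2$, it also fixes $S\mathbf 1$.

Take two modules $A,A'$, and put $g=\lfloor p_0/N\rfloor$. In each, mark $k$ blocks of size $2g$, and one more of size $g$ if $N$ is odd. Let $V$ send $e_j^+$ and $e_j^-$ to the normalized indicators of the $j$th blocks of $A$ and $A'$, respectively. Define

$$\Sigma=I+V\{S/\lambda_{\min}(S)-I\}V^T,\qquad\beta=\sqrt{g/p_0}\ V\mathbf 1.$$

Then $\Sigma$ satisfies (1), and $\beta$ equals $p_0^{-1/2}$ on the marked nodes of $A$ and zero elsewhere. Define a second model by exchanging $A$ and $A'$.

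Apply Lemma 1 with $m=p_0$, with $\mathcal C=\mathcal A$ the marked nodes, and with $d=j$ on the $j$th blocks. The two joint covariances differ only at depth pairs $(k,k)$ if $N=2k$. They differ only at $(k,k+1)$ and $(k+1,k+1)$ if $N=2k+1$. In both cases we may take $L=N+1=D$. With $R=D$ and $n\le p_0$, the sign mixtures satisfy

$$\operatorname{TV}^2\le C\{p_0(n/p_0)^D+n/p_0\}.$$

Finally, give the fewer than $N$ unmarked nodes of the informative module the coefficient $p_0^{-1/2}$. Conditional on the signs, this changes each law by Kullback–Leibler divergence at most $nN/(2\sigma^2p_0)$, so the same bound holds. If $n\le cp_0^{1-1/D}$ with $c$ small, then $\operatorname{TV}<1/2$, and success probability $3/4$ is impossible.

*Lower bound in $M$.* We use the second moment argument familiar from detection [9]. Take $\Sigma=I$. Let $L_A$ be the likelihood ratio of the sign mixture on module $A$, relative to the law $\mathbb P_*$ under which $Y\sim N(0,1+\sigma^2)$ is independent of $x$. If $\varrho$ is the average of $p_0$ independent signs, Gaussian integration gives

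$$\mathbb E_*L_A^2=\mathbb E\Big(1-\frac\varrho{1+\sigma^2}\Big)^{-n}\le\mathbb E e^{n|\varrho|/\sigma^2}\le\min\big\{e^{n/\sigma^2},\ 2e^{n^2/(2\sigma^4p_0)}\big\}.$$

By the Cauchy–Schwarz inequality, the average success probability of any selector is at most $(\mathbb E_*L_A^2/M)^{1/2}$. For $M\ge8$, success probability $3/4$ therefore requires $n\ge c(\sqrt{p_0\log M}+\log M)$. For $M<8$, these terms are $O(p_0^{1-1/D})$ and are covered by the preceding bound. ∎

**Proof of Corollary 1:** The inequalities on $k$ imply $n/n_{k+1}\to0$ and, for $k\ge1$, $n/(n_k\log p)\to\infty$. The loss of Algorithm 1 is at most $4$, so Theorem 1 gives $\mathcal R\le(\rho_k+\epsilon)^2+4/p$ eventually. For $k=0$, use the zero estimator. Apply Theorem 2 and let $\epsilon\to0$. ∎

**Proof of Corollary 2:** At most $16(\rho_k+\epsilon)^2p_0/\theta^2$ coordinates have error at least $\theta/(4\sqrt{p_0})$. All decisions involving only the other coordinates are correct. On a module $A$, the averaged estimate has error at most $(\rho_k+\epsilon)/\sqrt{|A|}$, which is below $\theta/(4\sqrt{p_0})$ under the stated size condition. ∎
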